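# Limit laws of univariate $k$-mean clustering under non-identically distributed sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weak limits of the sample split point vector at the rates $n^\gamma$, $0<\gamma<1/2$, are determined for independent, non-identically distributed real observations. The averaged distributions are assumed to have integrable fourth powers, a well-separated optimum and positive Lipschitz densities near the cut points, all uniformly in $n$. For every $k\ge2$ and every such $\gamma$, the limits are exactly the laws carried by a line through the origin with positive direction vector. The law on the line is arbitrary. If the covariance matrix of the score is also uniformly nonsingular, the possible laws on the line are exactly those with median zero when $\gamma<1/4$, and the centered normal laws when $\gamma>1/4$.

*AMS Subject Classification:* 60F05, 62E20, 62H30

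*Keywords:* Arcsine law; Non-identically distributed; Singular Hessian; Split point; Stratified sampling; Weak limits

## 1. Introduction

Hartigan (1978) and Pollard (1982a) proved that the $k$-mean estimators of an i.i.d. sample are asymptotically normal at the rate $n^{1/2}$ when the Hessian of the criterion is nonsingular. For real observations and a singular Hessian, Serinko and Babu (1992) obtained slower rates and a short list of limits under a regular variation condition. Each limit has the form $Xe$, where $e$ is a fixed vector and $X$ is built from powers of the positive and negative parts of a normal variable. Serinko and Babu (1995) carried this list over to stationary mixing processes. For independent observations with different distributions their theory stops at consistency. They suggest a normal limit for the estimator standardized by the Hessian as the most that could be expected.

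This note shows how far that part of their theory can be taken. Under uniform versions of their moment, separation and density conditions, a limit at a rate slower than $n^{1/2}$ must still have the form $Xe$, where $e$ has positive components. There is no other restriction: every such $e$ and every law of $X$ occur, along the whole sequence of sample sizes, at every rate $n^\gamma$ with $0<\gamma<1/2$.

The limits are also classified when the covariance matrix of the score is, in addition, uniformly nonsingular. The answer then changes at $\gamma=1/4$. In this setting the suggested normal limit holds, with a corrected covariance matrix, if the criterion has quadratic growth with a constant of larger order than $n^{-1/4}$. It can fail at the order $n^{-1/4}$.

The later work on nonregular $k$-means known to the author concerns identically distributed observations. It includes the mixed rates of Radchenko (2008) and the heavy-tailed examples of Blanchard et al. (2025). Slow rates for Fréchet means of i.i.d. samples are treated by Hotz and Huckemann (2015), and Hundrieser et al. (2024) give a two-point limit at a logarithmic rate. For order statistics there is a contrast like the one found here, between the few types of Smirnov (1952) and the unrestricted limits of Balkema and de Haan (1978), who let the rank vary freely. The exponent $1/4$ is familiar from nearly weak identification (Antoine and Renault, 2009). The main construction below uses randomized stratification (Haber, 1966), with the strata visited in van der Corput's order.

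Notation is collected in Section 2. The general classification is proved in Section 3, and nonsingular score covariances are treated in Section 4.

## 2. Background

Fix $k\ge2$. Vectors carry the maximum norm, $\mathbf 1=(1,\dots,1)$, and $C$ denotes a constant that may change from line to line. A vector is called *positive* if all its components are positive.

Let $V_k=\{t:0<t_1<\dots<t_{k-1}<1\}$, with $t_0=0$ and $t_k=1$. For a distribution function $G$ with mean $\mu$ and finite variance, put
$$\mu_j(t)=\frac1{t_j-t_{j-1}}\int_{t_{j-1}}^{t_j}G^{-1}(u)\,du,\qquad B_G(t)=\sum_{j=1}^k(t_j-t_{j-1})\mu_j(t)^2-\mu^2 .$$
The *split function* $B_G$ extends continuously to the closure of $V_k$. Its right and left partial derivatives are
$$B^{(\pm)}_{G,j}(t)=[\mu_{j+1}(t)-\mu_j(t)]\,[\mu_{j+1}(t)+\mu_j(t)-2G^{-1}(t_j\pm)].\tag{1}$$
Its gradient and Hessian, where they exist, are written $B_G^{(1)}$ and $B_G^{(2)}$.

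For centers $c_1\le\dots\le c_k$, put $x_j=x_j(c)=(c_j+c_{j+1})/2$ and $d_j=d_j(c)=c_{j+1}-c_j$. With $\Phi_G(x)=\int(x-y)^+dG(y)$, the within group sum of squares is
$$W_G(c)=\int\min_j(y-c_j)^2dG(y)=\int(y-c_k)^2dG(y)-2\sum_{j<k}d_j\Phi_G(x_j).\tag{2}$$
One has $\operatorname{Var}(G)-B_G(t)\ge W_G(\mu(t))$, and the two sides have the same minimum. Suppose that $G$ has at least $k$ points of support. Then $t$ maximizes $B_G$ if and only if $t_j=G(x_j(c))$ for a minimizer $c$ of $W_G$, and in that case $c=\mu(t)$ (see Graf and Luschgy, 2000, Section 4).

Let $w(G,G')$ be the $L^2(0,1)$ distance between the quantile functions. The number $B_G(t)^{1/2}$ is the norm of an orthogonal projection of $G^{-1}$. Hence, as in Pollard (1982b),
$$|B_G^{1/2}-B_{G'}^{1/2}|\le w(G,G'),\qquad |W_G^{1/2}-W_{G'}^{1/2}|\le w(G,G').\tag{3}$$

Throughout, $X_1,X_2,\dots$ are independent and $X_i$ has distribution function $G_i$. The average $n^{-1}\sum_{i\le n}G_i$ is denoted by $\bar G_n$ and the empirical distribution function by $F_n$. The criteria of $\bar G_n$ are $B_n,W_n$, and those of $F_n$ are $\hat B_n,\hat W_n$. The *sample split point vector* $\hat p_n$ is any measurable maximizer of $\hat B_n$, and $\hat c_n$ is the corresponding center vector.

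For every interval $I$,
$$E\sup_x\big|(F_n-\bar G_n)(I\cap(-\infty,x])\big|\le4\,[\bar G_n(I)/n]^{1/2}.\tag{4}$$
To see this, symmetrize, condition on the observations, and apply Doob's inequality to the partial sums of the signs attached to the ordered observations in $I$.

## 3. Non-identically distributed observations

The following conditions are used.

**(U1)** The function $x^4$ is uniformly integrable with respect to $\bar G_n$, $n\ge1$.

**(U2)** For large $n$, $B_n$ has a unique maximizer $p_n\in V_k$. For each $\delta>0$,
$$\liminf_n\ \inf_{|t-p_n|\ge\delta}[B_n(p_n)-B_n(t)]>0.$$

**(U3)** Let $x_{nj}=\bar G_n^{-1}(p_{nj})$ be the cut points. There is $L$ such that, for large $n$, the intervals $|x-x_{nj}|\le1/L$ are disjoint, and on each of them $\bar G_n$ has a density $\bar g_n\ge1/L$ with Lipschitz constant at most $L$.

These are uniform versions of (N1), (N3) and (N4) of Serinko and Babu (1995). No counterpart of their (N2) is needed, since consistency is proved directly below.

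Write $\pi_{nj}=p_{nj}-p_{n,j-1}$, and let $d_{nj}$ be the gaps between the population centers. The conditions keep $\pi_{nj}$, $d_{nj}$ and $\bar g_n(x_{nj})$ away from zero and infinity, and they keep the centers and cut points bounded. They also make $B_n^{(2)}$ bounded and Lipschitz, uniformly in $n$, on a neighborhood of $p_n$ of fixed size.

Let $h_{nj}(x)$ be the point of $[x_{n,j-1},x_{nj}]$ nearest to $x$, where $x_{n0}=-\infty$ and $x_{nk}=\infty$. The *score* $\psi_n$ and its centered average $Z_n$ are defined by
$$\psi_{nj}(x)=d_{nj}\Big[\frac{h_{nj}(x)}{\pi_{nj}}+\frac{h_{n,j+1}(x)}{\pi_{n,j+1}}+\frac{2\,I\{x\le x_{nj}\}}{\bar g_n(x_{nj})}\Big],\qquad Z_n=\int\psi_n\,d(F_n-\bar G_n).$$
By (U1), $Z_n=O_p(n^{-1/2})$.

Lemmas 1 and 2 confine slowly converging limits to a line. Lemmas 3 and 4 prepare the examples, and Proposition 1 produces an arbitrary law on the line. The first lemma is a locally uniform form of the expansion in Lemma 3 of Serinko and Babu (1995).

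**Lemma 1.** *Under (U1), $w(F_n,\bar G_n)\to0$ in probability. Under (U1)–(U3), $\hat p_n-p_n\to0$ in probability and*
$$B_n^{(1)}(\hat p_n)=-Z_n+o_p(n^{-1/2}).\tag{5}$$
*Further, for any $\delta_n\to0$, uniformly in $|t-p_n|\le\delta_n$,*
$$(\hat B_n-B_n)(t)-(\hat B_n-B_n)(p_n)=Z_n\cdot(t-p_n)+o_p(n^{-1/2})\,|t-p_n|.\tag{6}$$

**Proof.** The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ gives
$$Ew(F_n,\bar G_n)^2\le4\int|x|\,E|F_n(x)-\bar G_n(x)|\,dx\le C\int|x|\min(n^{-1/2},x^{-4})\,dx\to0 .$$
Consistency follows from (3) and (U2).

Let $|s-p_{nj}|\le\delta_n$. All the estimates that follow are uniform in $s$. By (4) and (U3), $F_n^{-1}(s\pm)-\bar G_n^{-1}(s)=O_p(n^{-1/2})$. A second application of (4), on a shrinking interval about $x_{nj}$, gives
$$F_n^{-1}(s\pm)-\bar G_n^{-1}(s)=-\frac{(F_n-\bar G_n)(x_{nj})}{\bar g_n(x_{nj})}+o_p(n^{-1/2}).$$

For any $G$, $\int_0^sG^{-1}=\max_x[sx-\Phi_G(x)]$, and the maximum is attained at $G^{-1}(s)$. Thus $\int_0^s(F_n^{-1}-\bar G_n^{-1})$ lies between the values of $\Phi_{\bar G_n}-\Phi_{F_n}$ at the two $s$-quantiles. This function has Lipschitz constant $O_p(n^{-1/2})$, so both values equal its value at $x_{nj}$ up to $o_p(n^{-1/2})$. Therefore the sample and population versions of $\mu_j(t)$ differ by
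$$\pi_{nj}^{-1}\int h_{nj}\,d(F_n-\bar G_n)+o_p(n^{-1/2}).$$

For $\bar G_n$ the second factor in (1) is $O(\delta_n)$. Substitution in (1) now gives $\hat B_n^{(\pm)}(t)-B_n^{(1)}(t)=Z_n+o_p(n^{-1/2})$, uniformly in $|t-p_n|\le\delta_n$. Integration yields (6). At the sample maximum, $\hat B_n^{(+)}\le0\le\hat B_n^{(-)}$ in each component. This yields (5) when $\delta_n$ tends to zero slowly enough. □

**Lemma 2.** *Assume (U1)–(U3). For large $n$ and for $s$ in a fixed neighborhood of zero, $B_n$ has a unique maximizer $t_n(s)$ near $p_n$ subject to $t_1=p_{n1}+s$. Uniformly in $n$,*
$$t_n(s)=p_n+se_n+O(s^2),$$
*and $b_n(s)=B_n(p_n)-B_n(t_n(s))$ has a Lipschitz second derivative. The vectors $e_n$ are bounded, their first components equal one, and their limit points are positive. Finally,*
$$\hat p_n=t_n(\hat p_{n1}-p_{n1})+O_p(n^{-1/2}).$$

**Proof.** The case $k=2$ is immediate, so let $k\ge3$. The matrix $-B_n^{(2)}(p_n)$ is positive semidefinite and tridiagonal, with off-diagonal entries $-d_{nj}d_{n,j+1}/(2\pi_{n,j+1})$. Let $H$ be a limit point of these matrices. If $v_1=0$ and $v^THv=0$, then $Hv=0$, and the successive rows of this equation force $v=0$.

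Hence the block $H_{22}$, obtained by deleting the first row and column, is positive definite. It follows that $B_n$ is uniformly strongly concave in $(t_2,\dots,t_{k-1})$ near $p_n$. The implicit function theorem gives $t_n$, with a uniformly Lipschitz derivative. The assertion about $b_n$ follows from $b_n'(s)=-B^{(1)}_{n,1}(t_n(s))$.

The limit points of $e_n=t_n'(0)$ have the form $(1,-H_{22}^{-1}H_{21})$. They are positive, because a positive definite tridiagonal matrix with negative off-diagonal entries has an entrywise positive inverse. The last assertion follows from (5) and strong concavity. □

The examples are built on a distribution whose criterion is extremely flat along a curve. Let $e$ be positive with $\sum_je_j=1$. Put $c_j^*=j-\frac12$ and, for $s$ near zero and $c$ near $c^*$,
$$\rho(s)=\exp(-1/s^2),\qquad A(s)=\big(s^2+\tfrac14-\rho(s)\big)^{1/2},$$
$$u_j=x_j(c)-j,\qquad R_j=\tfrac12d_j(c)-A(u_j),\qquad j=1,\dots,k-1,$$
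with $\rho(0)=0$. Without $\rho$, $A''/2$ would be a rescaled Student density with two degrees of freedom (see Jones, 2002).

**Lemma 3.** *There are $\varepsilon\in(0,\frac14)$ and a distribution function $F$ on $[\frac14,k-\frac14]$ with the following properties.*

*(a) $F^{-1}$ is Lipschitz.*

*(b) On $|x-j|\le\varepsilon$, $F$ has a smooth positive density $f$, and $f(j)=e_j$.*

*(c) $\inf_{|c-c^*|\ge\delta}W_F(c)>W_F(c^*)$ for each $\delta>0$.*

*(d) For $|c-c^*|\le\varepsilon$,*
$$W_F(c)-W_F(c^*)=\sum_{j<k}e_j\,[R_j^2+\rho(u_j)].\tag{7}$$

**Proof.** Since $A''(0)=2$, there is $s_0<\frac14$ with $A''\ge1$ on $[-s_0,s_0]$. For small $\varepsilon<s_0$, define a symmetric law $P$ as follows. It has density $A''/2$ on $[-\varepsilon,\varepsilon]$ and density $\varepsilon$ on $\varepsilon<|x|\le\frac34$. The remaining mass is placed at two points $\pm b$, chosen so that $\int|x|\,dP=\frac12$. Then $b\to\frac12$ as $\varepsilon\to0$.

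Put $A_P(s)=\int|x-s|\,dP(x)$. Comparison of second derivatives shows that $A_P=A$ on $[-\varepsilon,\varepsilon]$ and $A_P\le A$ on $[-s_0,s_0]$.

Let $F=\sum_je_jP(\cdot-j)$. Properties (a) and (b) are clear. If $|c-c^*|\le s_0$, a point $x$ in the support of the $j$th summand has loss $(|x-x_j|-d_j/2)^2$. Integration gives
$$W_F(c)-W_F(c^*)=\sum_je_j\Big[\big(\tfrac12d_j-A_P(u_j)\big)^2+u_j^2+\tfrac14-A_P(u_j)^2\Big].$$
This proves (d), and shows that the difference is positive for $0<|c-c^*|\le s_0$.

As $\varepsilon\to0$, $F$ converges in the distance $w$ to a law with support $\{c_1^*,\dots,c_k^*\}$. For that law, $W(c^*)=0$ and $W(c)\ge s_0^2\min_je_j/2$ when $|c-c^*|>s_0$. By (3), property (c) holds for small $\varepsilon$. □

At $c^*$ the common kernel of the differentials of the $R_j$ is spanned by $\mathbf1$. Thus both $(u_1,R)$ and $(c_k,R)$ are smooth coordinates near $c^*$. Let $c^\circ(u)$ be the point with $u_1=u$ and $R=0$. This curve will be called the *ridge*. Its derivative at zero is $\mathbf 1$, and $c=c^\circ(u_1)+O(|R|)$.

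**Lemma 4.** *Suppose that (U1) holds and that $\bar G_n$ converges weakly to the $F$ of Lemma 3. Then the minimizers of $W_n$ tend to $c^*$, and $\hat c_n\to c^*$ in probability.*

*Suppose also that $W_n$ has a unique minimizer $c_n$ for large $n$, and that on each interval $|x-j|\le\varepsilon/2$ the densities $\bar g_n$ converge uniformly to $f$ with bounded Lipschitz constants. Then (U2) and (U3) hold. For $0<\gamma<1/2$,*
$$n^\gamma(\hat c_n-c_n)\Rightarrow X\mathbf1\quad\text{implies}\quad n^\gamma(\hat p_n-p_n)\Rightarrow Xe.$$

**Proof.** Uniform integrability gives $w(\bar G_n,F)\to0$. The first assertions follow from Lemma 1, (3) and Lemma 3(c). Also, $B_n\to B_F$ uniformly, and $B_F$ has a unique maximizer on the closure of $V_k$. This gives (U2), and (U3) holds because $x_{nj}\to j$. Finally, by (4),
$$\hat p_{nj}-p_{nj}=F_n(x_j(\hat c_n))-\bar G_n(x_j(c_n))=(e_j+o_p(1))\,[x_j(\hat c_n)-x_j(c_n)]+O_p(n^{-1/2}).\qquad\square$$

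The idea of the main construction is as follows. Finely stratified draws from $F$ have little sampling error and leave the criterion nearly flat along the ridge. In a short window some strata are made wider. There the sample criterion performs a random walk, and the positions of its steps can be chosen freely. A given window has the right scale only for a short range of $n$, and its noise cannot be removed afterwards. New windows are therefore prepared in advance, and a sparse set of constant observations moves the optimum from each window to the next in a single step.

**Proposition 1.** *Let $0<\gamma<1/2$, let $e$ be positive, and let $X$ be any real random variable. There is a sequence $\{G_i\}$ satisfying (U1)–(U3) for which $n^\gamma(\hat p_n-p_n)\Rightarrow Xe$.*

**Proof.** After rescaling $X$, assume $\sum e_j=1$, and take $F$ from Lemma 3. Fix $0<\eta<\min(\gamma,1-2\gamma)/16$ and put
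$$\beta=\tfrac14+\tfrac\gamma2+4\eta,\qquad\kappa=\tfrac14+\gamma-4\eta .$$
Then $\gamma<\beta<\min(\frac12,\kappa)$. For $m\ge m_0$, where $m_0$ is large, put
$$T_m=\exp(\sqrt m),\qquad y_m=-T_m^{-\gamma+3\eta},\qquad\tau_m=T_m^{1/4-\gamma-2\eta}=T_m^{\kappa-4\eta}y_m^2 .$$

*Step 1: the windows.* Let $\Theta$ be the location of the minimum of Brownian motion on $[0,1]$. It is a.s. unique and has the arcsine law. Choose a nondecreasing $\varphi$ on $(0,1)$ such that $\varphi(\Theta)$ has the law of $X$. For $1\le l\le m$, let
$$v_{ml}=\max\{-m,\min\{m,\varphi(l/(m+1))\}\}+l/m^2 .$$

Choose a power $h_m$ of $\frac12$ with $T_mh_m^3\asymp\tau_m^2$. The exponents have been chosen so that $h_mT_m^\gamma\to0$ and $h_mT_m^\beta\to\infty$, each as a power of $T_m$. *Window $m$* consists of the $m$ dyadic intervals $J_{ml}$ of length $h_m$ that contain the points
$$F(1+y_m+T_m^{-\gamma}v_{ml}),\qquad l=1,\dots,m.$$
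Within a window these points are at least $C^{-1}m^{-2}T_m^{-\gamma}$ apart, and they span a length at most $CmT_m^{-\gamma}$. Also $y_{m+1}-y_m\asymp m^{-1/2}T_m^{-\gamma+3\eta}$. Hence all the $J_{ml}$ are disjoint when $m_0$ is large.

*Step 2: the random observations.* For $r\ge0$ put $N_r=2^{\lfloor\beta r\rfloor}$. Let $\mathcal P_r$ be the partition of $[0,1)$ into the *wide cells* $J_{ml}$ with $2^{r+2}\le T_m<2^{r+3}$, and dyadic *narrow cells* of length $1/N_r$ that fill the rest.

Let $\omega_i$ be the van der Corput sequence, obtained by reflecting the binary digits of $i$ about the binary point. If $N$ is a power of two, each *run* $\{jN,\dots,jN+N-1\}$ of indices puts exactly one $\omega_i$ in each dyadic interval of length $1/N$.

For $2^r\le i<2^{r+1}$, let $U_i$ be uniform on the cell of $\mathcal P_r$ that contains $\omega_i$. Let $U_i'$ have the triangular density on $[-1,1]$, and take all these variables independent. Reflect $U_i+U_i'/N_r$ into $[0,1]$ at the endpoints, and let $Y_i$ be the image of the result under $F^{-1}$.

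Over a run of length $N_r$ the laws of the $U_i$ add up to $N_r$ times Lebesgue measure. The reflected symmetric smoothing preserves Lebesgue measure. Thus only the last, incomplete run contributes to the signed measure
$$\mathcal E_M=\sum_{i\le M}\operatorname{law}(Y_i)-MF .$$

That run splits into $O(\log M)$ shorter runs. For one of length $N$, the sum of the distribution functions of the $U_i$ is within one of $Nt$ at each cell endpoint $t$, and hence everywhere by linearity. The sum of the densities of the $U_i$ over the incomplete run is at most $N_r$. After smoothing and applying $F^{-1}$, it follows that
$$\sup_x|\mathcal E_M(-\infty,x]|=O(\log M),\tag{8}$$
and that, on $|x-j|\le\varepsilon/2$, $\mathcal E_M$ has a density of order $O(M^\beta)$ with derivative $O(M^{2\beta})$.

*Step 3: the constant observations.* Put $K_n=\lfloor n^\kappa\rfloor$ and $M_n=n-K_n$. Call $n$ *special* if $K_n>K_{n-1}$. Let $m(n)$ be the largest $m\ge m_0$ for which $T_m$ does not exceed the last special index up to $n$. If there is none, let $m(n)=m_0$. Then $T_{m(n)}\sim n$ and $m(n)\sim\log^2n$.

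Let $z_m$ be the last component of $c^\circ(y_m)$. These numbers increase to $k-\frac12$. At a special index put
$$X_n=z_{m(n)}+K_{n-1}\,[z_{m(n)}-z_{m(n-1)}].$$
Fill the other indices with $Y_1,Y_2,\dots$ in order. The $K_n$ special observations among the first $n$ then have average $z_{m(n)}$. For $c$ near $c^*$, all of them lie in the last cluster.

Only $O(\log^2n)$ of the first $n$ observations exceed $k$, and these are $O(n^{\kappa-\gamma+3\eta})=O(n^{1/4-\eta})$. Thus (U1) holds. By Step 2 and $2\beta<1$, so do the other hypotheses of Lemma 4, apart from the uniqueness of $c_n$.

*Step 4: the population optimum.* Write $m=m(n)$, $c^m=c^\circ(y_m)$, $\delta=|c-c^m|$ and $\delta_n=n^{-\gamma+2\eta}$. By Lemma 4, only a small fixed neighborhood of $c^*$ need be considered. There (7) gives
$$nW_n(c)=\text{const}+\Lambda_n(c)+M_n\sum_je_j\rho(u_j)+E_n(c),\tag{9}$$
where
$$\Lambda_n(c)=M_n\sum_je_jR_j^2+K_n(c_k-z_m)^2\ge C^{-1}K_n\delta^2$$
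and $E_n(c)=\int\min_j(x-c_j)^2\,d\mathcal E_{M_n}(x)$.

By Step 2, $E_n$ has first derivatives $O(\log n)$ and second derivatives $O(n^\beta)$. The term containing $\rho$ is nonnegative. On $\delta\le\delta_n$ the $u_j$ are polynomially small, so this term and its first two derivatives are $O(n^{-1})$.

Comparison with $c^m$ shows that every minimizer of $W_n$ satisfies $\delta\le C\log n/K_n$. In the coordinates $(c_k,R)$, on a ball of this order, the Hessian of $nW_n$ is at least $2K_n-O(n^\beta)$ times the identity. Since $\beta<\kappa$, the minimizer $c_n$ is unique for large $n$. Thus (U1)–(U3) hold, and
$$c_n-c^m=o(n^{-\gamma}).\tag{10}$$

*Step 5: localization of the estimator.* Put
$$\Delta(x)=\sum_{i\le M_n}\big[(x-Y_i)^+-E(x-Y_i)^+\big].$$
Split this sum into the part $\Delta^0$ from the narrow cells and the parts $\Delta^{m'l}$ from the wide cells $J_{m'l}$. Only windows with $T_{m'}\le8n$ occur, so there are $O(\log^4n)$ wide cells.

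The observations drawn from one wide cell $J_{m'l}$ will be called a *group*. A group has $O(T_{m'}h_{m'})$ members, all confined to an interval of length $O(h_{m'})$.

Next consider the summands of $\Delta^0(x)-\Delta^0(x')$ with $2^r\le i<2^{r+1}$. Each has range at most $C/N_r$. Each narrow cell is used at most $2^r/N_r$ times, and the cells enlarged by the smoothing overlap at most threefold. The ranges therefore add up to at most $3|x-x'|2^r/N_r$. Summing over $r$, the squared ranges add up to at most $Cn^{1-2\beta}|x-x'|$.

Apply Hoeffding's inequality on a grid of mesh $n^{-3}$ in $[0,k]$, and use the fact that all these sums are $n$-Lipschitz. With probability tending to one, for all $x,x'\in[0,k]$ and all wide cells,
$$|\Delta^0(x)-\Delta^0(x')|\le Cn^{1/2-\beta}(|x-x'|\log n)^{1/2}+n^{-1},\qquad|\Delta^{m'l}(x)|\le C\tau_{m'}(\log n)^{1/2}.\tag{11}$$
Work on this event. Since $\frac12-\beta>\max(0,\frac14-\gamma-2\eta)$, one has $\sup|\Delta|\le n^{1/2-\beta+o(1)}$.

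By (2), $n(\hat W_n-W_n)(c)=\text{const}+2c_k\Delta(k)-2\sum_jd_j\Delta(x_j)$. The functions $\Delta^{m'l}$ are constant near $2,\dots,k-1$. Hence the increment of $n(\hat W_n-W_n)$ from $c^m$ to $c$ is
$$-2d_1(c^m)\sum_{m',l}\big[\Delta^{m'l}(x_1(c))-\Delta^{m'l}(1+y_m)\big]+O\big(n^{1/2-\beta+o(1)}\delta^{1/2}+n^{-1}\big).\tag{12}$$

A group contributes to this sum only if its support meets the interval between $1+y_m$ and $x_1(c)$. In that case $|y_{m'}|\le2(|y_m|+\delta)$. By (11) and the second expression for $\tau_{m'}$, the sum is at most $n^{\kappa-4\eta+o(1)}(|y_m|+\delta)^2$ in absolute value.

For $\delta\ge\delta_n$ this bound is at most $n^{-2\eta+o(1)}K_n\delta^2$, and the remainder in (12) is at most $n^{-3\eta+o(1)}K_n\delta^2$. The increment of $E_n$ is $O(\delta\log n)=o(K_n\delta^2)$. Thus $\Lambda_n$ dominates, and $|\hat c_n-c^m|<\delta_n$ with probability tending to one.

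*Step 6: the limit.* On $\delta\le\delta_n$ only window $m$ contributes to (12). The remainder there is at most $n^{1/4-\gamma-3\eta+o(1)}=o(\tau_m)$, and $\delta_n\log n=o(\tau_m)$ as well. Thus, uniformly on this ball,
$$n\hat W_n(c)=\text{const}+\Lambda_n(c)-2d_1(c^m)\sum_{l=1}^m\Delta^{ml}(x_1(c))+o(\tau_m).\tag{13}$$

Window $m$ belongs to the partition $\mathcal P_r$ with $2^{r+1}\le T_m/2\le M_n$, so all its observations have been drawn. Let $\xi_l$ be the centered sum of its $l$th group, and put $S_l=\xi_1+\dots+\xi_l$, $S_0=0$. The $\xi_l$ are independent. Since $h_mN_r\to\infty$, uniformly in $l$,
$$\operatorname{Var}\xi_l=(1+o(1))\frac{2^rh_m^3}{12e_1^2}\asymp\tau_m^2,\qquad E\xi_l^4=O(\tau_m^4).$$
By the invariance principle for triangular arrays under Lyapunov's condition, $S_{\lfloor m\theta\rfloor}/(\operatorname{Var}S_m)^{1/2}$, $0\le\theta\le1$, converges weakly to Brownian motion.

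The supports of the groups are disjoint and ordered. If exactly $l$ of them lie entirely to the left of $x$, then (11) gives
$$-\sum_{l'=1}^m\Delta^{ml'}(x)=S_l+O\big(\tau_m(\log n)^{1/2}\big)=S_l+o(\tau_m\sqrt m).$$
Moreover $\Lambda_n\ge0$, and along the ridge across the window $\Lambda_n=O(K_nm^2n^{-2\gamma})=o(\tau_m)$.

Let $\hat l$ be the number of groups entirely to the left of $x_1(\hat c_n)$. In (13), compare $\hat c_n$ with ridge points before, between and after the groups. This gives
$$S_{\hat l}\le\min_lS_l+o_p(\tau_m\sqrt m),\qquad\Lambda_n(\hat c_n)=o_p(\tau_m\sqrt m).$$
The first relation and the uniqueness of the Brownian minimum imply $\hat l/m\Rightarrow\Theta$.

Write $x_1(\hat c_n)=1+y_m+T_m^{-\gamma}\hat v$. With probability tending to one, $\hat v$ lies within $o(1)$ of the interval $[v_{m\hat l},v_{m,\hat l+1}]$. As $\varphi$ is a.s. continuous at $\Theta$, $\hat v\Rightarrow\varphi(\Theta)$.

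The second relation gives $|R(\hat c_n)|^2=o_p(n^{-3/4-\gamma})=o_p(n^{-2\gamma})$. With (10), it follows that $n^\gamma(\hat c_n-c_n)=\hat v\mathbf1+o_p(1)$. Lemma 4 finishes the proof. □

**Theorem 1.** *Let $k\ge2$ and $0<\gamma<1/2$. A probability law on $\mathbb R^{k-1}$ is the weak limit of $n^\gamma(\hat p_n-p_n)$ for some sequence satisfying (U1)–(U3) if and only if it is the law of $Xe$, where $e$ is a positive vector and $X$ is a real random variable.*

**Proof.** Sufficiency is Proposition 1. Conversely, if the limit exists, then $\hat v_n=n^\gamma(\hat p_{n1}-p_{n1})$ converges weakly to some $X$. Lemma 2 gives
$$n^\gamma(\hat p_n-p_n)=\hat v_ne_n+o_p(1).\tag{14}$$
Pass to a subsequence along which $e_n$ converges. □

**Remark 1.** The proof of necessity applies to any norming $a_n\to\infty$ with $a_n=o(n^{1/2})$.

**Remark 2.** Fix $\gamma$, $\eta$ and $e$ in Proposition 1. The law of $X$ enters $\bar G_n$ only through $\mathcal E_{M_n}/n$. By (8), the averaged distribution functions of the examples for any two laws differ uniformly by $O(n^{-1}\log n)$. Knowledge of the population to this accuracy therefore says nothing about the law of $X$.

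## 4. Observations with a nonsingular score covariance

Let $\Gamma_n=n^{-1}\sum_{i\le n}\operatorname{Cov}\psi_n(X_i)$. This matrix is discussed in the appendix. The additional condition of this section is

**(U4)** The smallest eigenvalue of $\Gamma_n$ is bounded away from zero for large $n$.

It plays the part of condition (M5) in the mixing theory of Serinko and Babu (1995). Since $|\psi_n(x)|\le C(1+|x|)$, Lyapunov's theorem gives, under (U1)–(U4),
$$n^{1/2}\Gamma_n^{-1/2}Z_n\Rightarrow\mathrm{MVN}_{k-1}(0,I).\tag{15}$$

Let $Z$ be standard normal. For $0<\gamma<1/2$, define a class $\mathcal L_\gamma$ of laws on the real line as follows.

(a) If $\gamma<1/4$, it consists of all laws with $P(X>0)\le\frac12$ and $P(X<0)\le\frac12$.

(b) If $\gamma=1/4$, it consists of the unit mass at zero and the laws of $\arg\min_v[D(v)-Zv]$. Here $D\ge D(0)=0$, $D''$ is Lipschitz on $\mathbb R$, and $D(v)/|v|\to\infty$ as $|v|\to\infty$.

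(c) If $\gamma>1/4$, it consists of the centered normal laws, including the unit mass at zero.

The minimizers in (b) are monotone in $Z$, and so are unique for all but countably many values of $Z$. Each class is closed under multiplication by positive constants.

**Proposition 2.** *Let $0<\gamma<1/2$, let $e$ be positive, and let the law of $X$ belong to $\mathcal L_\gamma$. There is a sequence $\{G_i\}$ satisfying (U1)–(U4) for which $n^\gamma(\hat p_n-p_n)\Rightarrow Xe$. The $G_i$ can be taken to have a common bounded support and to converge in total variation, with $p_n$ independent of $n$.*

**Proof.** Assume $\sum e_j=1$, take $F$ from Lemma 3, and put $\sigma^2=4W_F(c^*)$. Let $0\le\theta\le1$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Functions $D^{(m)}\ge0$ with $D^{(m)}(0)=0$ are chosen, for large $m$, in one of two ways.

*The convex case.* If $\gamma<1/4$, choose them smooth, with second derivative in $[1/m,m]$ and third derivative bounded by $m$, so that
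$$P\big(Z\le (D^{(m)})'(v)\big)\to P(X\le v)$$
at the continuity points of the limit. This is possible because the normal quantile of $P(X\le v)$ is nondecreasing, nonpositive for $v<0$ and nonnegative for $v>0$. Approximate it by smooth strictly increasing functions that vanish at zero and are affine outside a compact set, and repeat terms of the sequence until the bounds hold. If $\gamma\ge1/4$ and $X=0$, take $D^{(m)}(v)=mv^2/2$. If $\gamma>1/4$ and $X$ has standard deviation $s>0$, take $D^{(m)}(v)=v^2/(2s)$.

*The boundary case.* If $\gamma=1/4$ and $X$ is given by a function $D$ as in (b), take
$$D^{(m)}(v)=\theta(v/m)D(v)+[1-\theta(v/m)]v^2 .$$
Its second derivative is $O(m)$ and has a bounded Lipschitz constant.

Put $n_m=\lceil\exp\sqrt m\rceil$ and
$$\phi_m(1+u)=\tfrac12\sigma\,n_m^{-1/2-\gamma}D^{(m)}(n_m^\gamma u)\,\theta(4u/\varepsilon).$$
In both cases $\phi_m''=O(mn_m^{\gamma-1/2})$, and its Lipschitz constant is bounded. For $m\ge m_0$, with $m_0$ large, let $F^{(m)}$ be obtained from $F$ by adding the signed density $-\phi_m''$. Set $G_i=F^{(m_0)}$ for $i\le n_{m_0}$, and
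$$G_i=\frac{n_{m+1}F^{(m+1)}-n_mF^{(m)}}{n_{m+1}-n_m},\qquad n_m<i\le n_{m+1}.$$
This differs from $F$ by a signed density of order $m^{3/2}n_m^{\gamma-1/2}$, supported where $f$ is bounded below. Hence the $G_i$ are distribution functions and converge to $F$ in total variation.

For $n_m\le n\le n_{m+1}$, $\bar G_n$ is a convex combination of $F^{(m)}$ and $F^{(m+1)}$. Let $\bar\phi_n$ be the same combination of $\phi_m$ and $\phi_{m+1}$. By (2),
$$W_n(c)=\text{const}+W_F(c)+2\sum_jd_j\bar\phi_n(x_j).\tag{16}$$
The last term is nonnegative and vanishes at $c^*$. Thus $c^*$ is the unique minimizer, and $p_{nj}=F(j)$. Lemma 4 gives (U2) and (U3). Condition (U4) is checked in the appendix.

Near zero, $2\bar\phi_n(1+u)=\sigma n^{-1/2-\gamma}D_n(n^\gamma u)$. Here $D_n$ is a convex combination of two functions $\alpha D^{(m')}(\alpha'v)$, with $m'\in\{m,m+1\}$ and $\alpha,\alpha'\to1$. In particular $D_n(v)\le Cmv^2$ everywhere, and $D_n(v)\ge v^2/(Cm)$ for $|v|\ge Cm$.

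By (7) and (16), if $c$ is near $c^*$ and $|c-c^*|\ge m^2n^{-\gamma}$, then
$$W_n(c)-W_n(c^*)\ge C^{-1}m\,n^{-1/2}|c-c^*|.$$
By (2) and (4), $\hat W_n-W_n$ has Lipschitz constant $O_p(n^{-1/2})$ near $c^*$. Hence $|\hat c_n-c^*|<m^2n^{-\gamma}$ with probability tending to one.

The same two formulas show that, on a ball of radius $h$ about $c^*$, $\hat W_n-W_n$ differs from its linearization by $O_p(n^{-1/2}h^{3/2})$. Its derivative at $c^*$ in the direction $\mathbf1$ is $-\sigma n^{-1/2}\zeta_n$, where
$$\zeta_n=\frac2{\sigma\sqrt n}\sum_{i\le n}\big(X_i-\text{the component of }c^*\text{ nearest to }X_i\big).$$
This variable has mean zero because $c^*$ minimizes $W_n$, and $\zeta_n\Rightarrow Z$ because $G_i\to F$.

Put $v=n^\gamma u_1$ and use $c-c^*=u_1\mathbf1+O(u_1^2+|R|)$. Uniformly on $|c-c^*|\le m^2n^{-\gamma}$,
$$\frac{n^{1/2+\gamma}}\sigma\big[\hat W_n(c)-\hat W_n(c^*)\big]=D_n(v)-\zeta_nv+\frac{n^{1/2+\gamma}}\sigma\sum_je_jR_j^2+O_p(n^\gamma)|R|+O_p(n^{-\gamma/3}).$$
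The term linear in $|R|$ is bounded by half the quadratic term plus $O_p(n^{\gamma-1/2})$.

A minimizer $v_n^*$ of $D_n(v)-\zeta_nv$ is $O_p(m)$, so $\hat c_n$ may be compared with $c^\circ(n^{-\gamma}v_n^*)$. This shows that $\hat v=n^\gamma u_1(\hat c_n)$ minimizes $D_n(v)-\zeta_nv$ up to $O_p(n^{-\gamma/3}+n^{\gamma-1/2})$, and that $R(\hat c_n)=o_p(n^{-\gamma})$.

In the convex case $D_n''\ge1/(Cm)$, so $\hat v-v_n^*\to0$ in probability. At continuity points,
$$P(v_n^*\le v)=P(\zeta_n\le D_n'(v))\to P(X\le v).$$
In the boundary case $D_n\to D$ locally uniformly, and $D_n(v)/|v|\to\infty$ uniformly in $n$. Then $\hat v$ is tight, and every joint limit point of $(\hat v,\zeta_n)$ has the form $(\arg\min[D(v)-Zv],Z)$.

In either case $n^\gamma(\hat c_n-c^*)\Rightarrow X\mathbf1$, and Lemma 4 applies. □

**Theorem 2.** *Let $k\ge2$ and $0<\gamma<1/2$. A probability law on $\mathbb R^{k-1}$ is the weak limit of $n^\gamma(\hat p_n-p_n)$ for some sequence satisfying (U1)–(U4) if and only if it is the law of $Xe$, where $e$ is a positive vector and the law of $X$ belongs to $\mathcal L_\gamma$.*

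**Proof.** Only necessity remains. With the notation of Lemma 2 and (14), put
$$D_n(v)=n^{1/2+\gamma}b_n(n^{-\gamma}v),\qquad\zeta_n=n^{1/2}e_n\cdot Z_n .$$
Then $D_n\ge D_n(0)=0$, and $D_n''$ has Lipschitz constant $O(n^{1/2-2\gamma})$. Along a subsequence, $e_n\to e$ and $(\hat v_n,\zeta_n)\Rightarrow(X,\zeta)$. By (U4) and (15), $\zeta$ is centered normal with positive variance.

For fixed $v$, one has $\hat B_n(\hat p_n)\ge\hat B_n(t_n(n^{-\gamma}v))$ and $B_n(\hat p_n)\le B_n(t_n(n^{-\gamma}\hat v_n))$. With (6) and (14), these give
$$D_n(\hat v_n)-\zeta_n\hat v_n\le D_n(v)-\zeta_nv+o_p(1).\tag{17}$$
Taking $v=0$ yields $\zeta X\ge0$ a.s. Hence zero is a median of $X$, which settles the case $\gamma<1/4$.

Let $\gamma\ge1/4$. If $D_n''(0)\to\infty$ along a further subsequence, then (17) with $v=0$ gives $X=0$. Otherwise, along a further subsequence, $D_n$ converges locally uniformly to a function $D\ge D(0)=0$ with Lipschitz second derivative.

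By (17), applied to rational $v$, $X$ a.s. minimizes $D(v)-\zeta v$. A minimum therefore exists for almost every slope, which forces $D(v)/|v|\to\infty$. Dividing $D$ by the standard deviation of $\zeta$ gives (b). If $\gamma>1/4$, then $D''$ is a constant, necessarily positive, and $X=\zeta/D''$ is normal. □

The last theorem concerns the normal limit suggested at the end of Section 3 of Serinko and Babu (1995).

**Theorem 3.** *Assume (U1)–(U4). If $\hat p_n-p_n=o_p(n^{-1/4})$, then*
$$\Gamma_n^{-1/2}B_n^{(2)}(p_n)\,n^{1/2}(\hat p_n-p_n)\Rightarrow\mathrm{MVN}_{k-1}(0,I).\tag{18}$$
*In particular, (18) holds if $n^{1/4}\lambda_n\to\infty$ and*
$$B_n(p_n)-B_n(t)\ge\lambda_n|t-p_n|^2\tag{19}$$
*on a neighborhood of $p_n$ of fixed size.*

*For every $k\ge2$ there is a sequence satisfying (U1)–(U4), and (19) with $\lambda_n$ a positive multiple of $n^{-1/4}$, for which no nonrandom square matrices $\Psi_n$ give $\Psi_n(\hat p_n-p_n)\Rightarrow\mathrm{MVN}_{k-1}(0,I)$.*

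**Proof.** One has $B_n^{(1)}(\hat p_n)=B_n^{(2)}(p_n)(\hat p_n-p_n)+O(|\hat p_n-p_n|^2)$, so (18) follows from (5) and (15). Under (19), formula (6) gives $\hat p_n-p_n=O_p(n^{-1/2}\lambda_n^{-1})$, which proves the second assertion.

For the example, apply Proposition 2 with $\gamma=1/4$ and $D(v)=v^2+|v|^3$. Then $D^{(m)}(v)\ge v^2$. By (7) and (16),
$$W_n(c)-W_n(c^*)\ge C^{-1}n^{-1/4}|c-c^*|^2$$
near $c^*$. For the population cluster means $\mu(t)$ one has $B_n(p_n)-B_n(t)\ge W_n(\mu(t))-W_n(c^*)$. The Jacobian of $(\mu_1,\dots,\mu_{k-1})$ at $p_n$ is triangular, with diagonal entries $d_{nj}/(2\pi_{nj})$. Hence $|\mu(t)-c^*|\ge C^{-1}|t-p_n|$ near $p_n$, and (19) follows.

The limit $X$ solves $2X+3X|X|=Z$, so it is nondegenerate and not normal. If matrices $\Psi_n$ existed, they would be invertible for large $n$. Then $\hat p_{n1}-p_{n1}$ would be a linear functional of $\Psi_n(\hat p_n-p_n)$, and a scalar multiple of it would be asymptotically standard normal. This contradicts the convergence of types theorem. □

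**Corollary 1.** *Under (U1)–(U4), every weak limit of $n^{1/2}(\hat p_n-p_n)$ is a nonsingular centered normal law, and $n^\gamma(\hat p_n-p_n)$ has no weak limit when $\gamma>1/2$.*

**Proof.** Suppose that $n^{1/2}(\hat p_n-p_n)\Rightarrow Y$. Then (18) holds. If $\Psi$ is a limit point of the bounded matrices $\Gamma_n^{-1/2}B_n^{(2)}(p_n)$, then $\Psi Y$ is standard normal, so $\Psi$ is invertible. A weak limit with $\gamma>1/2$ would give $Y=0$, which is impossible. □

**Remark 3.** Two questions are not settled here. Without (U4), the limits at rates $n^\gamma$ with $\gamma\ge1/2$ are not classified. Also, Proposition 1 uses a sparse unbounded sequence of constants, and it is not claimed that its conclusion holds for uniformly bounded observations.

## Appendix

Let $\nu_{ni}=E\psi_n(X_i)$ and $\bar\nu_n=n^{-1}\sum_{i\le n}\nu_{ni}$. The covariance matrix of $n^{1/2}Z_n$ is
$$\Gamma_n=\operatorname{Cov}_{\bar G_n}(\psi_n)-\frac1n\sum_{i\le n}(\nu_{ni}-\bar\nu_n)(\nu_{ni}-\bar\nu_n)^T .$$
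Serinko and Babu (1995) standardize by a matrix computed from $\bar G_n$ alone. The second term is not determined by $\bar G_n$ and need not tend to zero, which is why (18) uses $\Gamma_n$. The reduction of variance by heterogeneity is classical; see Stigler (1976) and Liu and Singh (1995).

In Proposition 2, $G_i\to F$ in total variation on a common bounded support, and $\psi_n$ converges uniformly there to the score $\psi$ of $F$. Hence $\Gamma_n\to\operatorname{Cov}_F(\psi)$. The component $\psi_j$ has a jump at $j$, where the other components are continuous, and $F$ has positive density on both sides of $j$. No nontrivial linear combination of the $\psi_j$ is therefore $F$-a.s. constant. Thus $\operatorname{Cov}_F(\psi)$ is nonsingular, and (U4) holds.
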